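\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\W}{\mathcal W}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\risk}{\mathfrak R^\star}
\newcommand{\one}{\mathbf 1}
\newcommand{\bq}{\boldsymbol q}
\newcommand{\bv}{\boldsymbol v}
\setlist{nosep,leftmargin=2.2em}

\title{How Good Must an Apparatus Be\\to Recover a Physical Law?}
\author{Claude}
\date{Autonomous unpublished manuscript}

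\begin{document}
\maketitle

\begin{abstract}
Sharp costs of recovering a nonparametric law of motion are known when a calibrated sensor reports the entire state. We determine the cost when the sensor is unknown, nonlinear, and possibly scalar, and the state cannot be prepared exactly. Let the field be $\beta$-H\"older, with state dimension $p$ and state--action dimension $d$. Suppose that finitely many delayed readings separate states at distance $r$ by at least a multiple of $r^\gamma$, that resets have random error of size $\eta$, and that the sensor also carries an arbitrary systematic error of size $\Delta$. For $1\le\gamma<1+2\beta/p$, under mild conditions on the dimensions and the separation constant, the minimax squared law error at budget $B$ has order
\[
 B^{-\frac{2\beta}{2\beta+d+2\gamma}}
 +\Bigl(\frac{\eta^2}{B}\Bigr)^{\frac{2\beta}{2\beta+d+2\gamma+2}}
 +\Delta^{2\beta/\gamma},
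\]
with no logarithmic factors. With exact resets and $\gamma=1$, one uncalibrated channel therefore attains the rate of a calibrated full-state sensor. In particular, force laws are recovered from positions alone at the full-state rate. A calibrated full-state sensor likewise makes exact resets unnecessary. When both devices are imperfect, their noise costs multiply. The upper bound uses the sensor only to recognize earlier responses and extracts the field from an exact transport identity. The lower bound uses volume-preserving changes of coordinates and holds under adaptive selection of experiments.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
A physical law is written in variables such as position and velocity, while an experiment returns voltages or pixel values. Two devices connect these descriptions. One prepares a physical state, and the other converts a state into a reading. A world model is often trained with little knowledge of the second device and limited control over the first. We ask how accurate the two devices must be before the law can be recovered in physical coordinates, and how their imperfections change the number of measurements required.

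Consider a cart on a track, driven by an unknown Lipschitz force that depends on position and velocity. A launcher sets the initial state. A transducer returns a noisy voltage that is an unknown increasing function of position. Velocity is hidden, and voltage differences are not lengths. The natural procedure calibrates the transducer and then differentiates the position twice. Even with free calibration, second differences give squared force error of order $B^{-1/4}$ from $B$ readouts. A calibrated sensor for both position and velocity gives $B^{-1/3}$. This suggests that hidden state has an intrinsic price, and that an unknown sensor adds another.

A different use of the transducer avoids both. Two successive voltages form a signature of the cart's state. Launch the cart from many states and collect the launches that display a given range of signatures immediately. Then collect the launches that display the same range after a short wait. The second group must have started upstream of the first, so the difference between their launch settings measures the motion. The transducer only decides which launches belong to a group, and it decides by the same rule in both cases. We show that this comparison attains $B^{-1/3}$. The launcher now serves as the ruler, however, so its precision enters the problem.

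Our starting point is the report of \citet{yuan2026}. They define a world as a law together with a sensor and characterize when an apparatus permits uniform recovery. Their sharp budget, of order $\varepsilon^{-(d+4)/2}$ for squared error $\varepsilon$, concerns Lipschitz fields, exact resets, and a known sensor that reports the full state. They leave smoother fields, partial observation, and misspecification to separate analyses, and mention position-only mechanics as a case outside that theorem. The full-state exponent for H\"older fields is due to \citet{schoetz2026} and \citet{siebel2026} under specified observation designs; \citet{henneuse2025} treats random initial states. These rates all concern measurements of the state itself. We know of no earlier matching bounds for a nonparametric field observed through an unknown partial sensor.

Whether delayed readings determine a state is the subject of nonlinear observability and delay embedding \citep{hermann1977,aeyels1981,takens1981,sauer1991}. Quantitative versions describe the conditioning of the delay map \citep{eftekhari2018} and the error of state reconstruction when that map degenerates \citep{baranowski2026}. We take such a separation property as a hypothesis and ask what it implies for the cost of learning the law. In control, \citet{mhammedi2020} learn a nonlinear decoder for linear latent dynamics by predicting inputs from observations, and \citet{dean2021} learn a perception map by nonparametric regression. Our first stage is a decoder of this kind. Its errors may be as large as the displacement being measured, because the second stage cancels their effect.

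Several other ingredients are classical. Matching similar responses is the method of analogues of \citet{lorenz1969}. Using group membership as an instrument goes back to \citet{wald1940}, and our reset error is of the type studied by \citet{berkson1950}. We also use the moment corrections of polynomial regression with errors in variables \citep{cheng1998}. The lower bound develops the crossing-time symmetry of \citet{yuan2026} and the conjugation of a constant field used by \citet{siebel2026}. It combines them with Assouad's method \citep{yu1997} and a contraction argument for bounded likelihood ratios, similar in spirit to that of \citet{duchi2018}.

Section~\ref{sec:problem} describes the worlds and the apparatus, and Section~\ref{sec:cost} states the minimax rate. Section~\ref{sec:recovery} explains the estimator, and Section~\ref{sec:limits} explains why it cannot be improved. Section~\ref{sec:cases} treats mechanical systems, local observability, and known sensors. Section~\ref{sec:scope} records what remains open. The appendices contain the complete proofs.

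\section{Problem Formulation}\label{sec:problem}
We use the loss and cost model of \citet{yuan2026}, with a larger world class and a less precise preparation. Let $p,s\ge1$, $q\ge0$, and $d=p+q$. The state $x\in\R^p$ obeys $\dot x=F(x,u)$, with input $u\in U=[0,1]^q$. Put $K=[0,1]^p$ and $D=K\times U$. An estimate is evaluated in the fixed physical coordinates by
\[
 \rho(F,\widehat F)^2=\int_D\|F(z)-\widehat F(z)\|^2\,dz,\qquad z=(x,u).
\]

Fix $\beta\ge1$ and $L>0$, and put $k=\lceil\beta\rceil-1$. The class $\F_\beta$ consists of the $C^k$ maps $F:\R^d\to\R^p$ such that $\|F(0)\|\le L$, $\sup_z\|\partial^\alpha F(z)\|\le L$ for $1\le|\alpha|\le k$, and
\[
 \|\partial^\alpha F(z)-\partial^\alpha F(z')\|\le L\|z-z'\|^{\beta-k}\qquad(|\alpha|=k).
\]
These fields are globally Lipschitz. We write $\Phi_t^u$ for the flow under a constant input $u$.

A sensor is a Borel map $H:\R^p\times U\to\R^s$; it may depend directly on the input. Fix known delays $0\le t_1<\cdots<t_J$. The \emph{delay map} of the world $w=(F,H)$ is
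\[
 \Psi_u(x)=\bigl(H(\Phi^u_{t_j}x,u)\bigr)_{j=1}^J\in\R^{sJ}.
\]
It involves both the unknown sensor and the unknown law.

\begin{assumption}[Observable world class]\label{ass:world}
Fix $\gamma\ge1$, $\lambda>0$, and $\Delta\in[0,1]$. The class $\W$ consists of all pairs $(F,H)$ with $F\in\F_\beta$ for which some sensor $\overline H$ satisfies the following for all $x,x'\in\R^p$ and $u\in U$:
\begin{enumerate}[label=(\roman*)]
 \item $\|\overline H(x,u)-\overline H(x',u)\|\le L\|x-x'\|$;
 \item the delay map of $(F,\overline H)$ obeys $\|\overline\Psi_u(x)-\overline\Psi_u(x')\|\ge\lambda\min\{\|x-x'\|,1\}^\gamma$;
 \item $\|H(x,u)-\overline H(x,u)\|\le\Delta$.
\end{enumerate}
\end{assumption}

Condition (ii) is observability with a H\"older inverse modulus, and $\gamma=1$ is the nondegenerate case. Condition (iii) permits a systematic error with no regularity at all, such as quantization. Repeating a reading does not reduce this error. For the cart, $p=d=2$ and $s=1$; a bi-Lipschitz transducer gives $\gamma=1$ with $J=2$, as shown in Appendix~\ref{app:cases}.

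An episode specifies a commanded state $x_{\rm c}\in\R^p$, a constant input $u\in U$, and $n\ge1$ readout times $0\le\tau_1\le\cdots\le\tau_n$. The actual initial state $X$ is not revealed. It and the readings are
\begin{equation}\label{eq:episode}
 X=x_{\rm c}+\eta\zeta,\qquad H(\Phi^u_{\tau_i}X,u)+\sigma\xi_i\quad(1\le i\le n).
\end{equation}
Here $\zeta,\xi_1,\ldots,\xi_n$ are independent standard Gaussian vectors, drawn afresh in each episode, with $\sigma>0$ and $\eta\in[0,1]$. Exact resets correspond to $\eta=0$. Readout times may coincide and need not be the delays $t_j$. The episode costs $c_{\rm r}+n+c_{\rm t}\tau_n$, where $c_{\rm r},c_{\rm t}\ge0$.

A policy selects each episode, or stops, as a measurable and possibly randomized function of the completed episodes. Its total cost must be at most $B$ on every run. Define
\[
 \risk(B)=\inf\ \sup_{w=(F,H)\in\W}\E_w\,\rho(F,\widehat F)^2,
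\]
with the infimum over these policies and all estimators. Let $B^\star(\varepsilon)$ be the infimum of the budgets at which some procedure has uniform risk at most $\varepsilon$. The learner knows the numerical parameters of the problem, but not $F$, $H$, or $\overline H$. Positive constants $c,C,\ell_0$ may change between occurrences and may depend on all these parameters \emph{except} $B$, $\eta$, and $\Delta$.

\section{The Cost of an Imperfect Apparatus}\label{sec:cost}
Readout noise, reset error, and systematic error each contribute one term to the rate. Put
\begin{equation}\label{eq:rate}
 r(B,\eta,\Delta)=B^{-\frac{2\beta}{2\beta+d+2\gamma}}
 +\Bigl(\frac{\eta^2}{B}\Bigr)^{\frac{2\beta}{2\beta+d+2\gamma+2}}
 +\Delta^{2\beta/\gamma}.
\end{equation}

\begin{theorem}[Minimax recovery through an unknown sensor]\label{thm:main}
Let $1\le\gamma<1+2\beta/p$, $B\ge1$, and $\eta,\Delta\in[0,1]$.
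\begin{enumerate}[label=(\alph*)]
 \item For every choice of dimensions, delays, and constants, $\risk(B)\le C\,r(B,\eta,\Delta)$. A nonadaptive random design attains this bound.
 \item Suppose that $sJ\ge p$ and that at least one of the following holds:
 \begin{equation}\label{eq:dims}
  \gamma=1\text{ and }\eta=0;\qquad \gamma=1\text{ and }p\ge2;\qquad p\ge3\text{ and }s\ge2.
 \end{equation}
 There is $\lambda_0>0$, depending only on $p,s,L,\gamma$ and the delays, such that $\risk(B)\ge c\,r(B,\eta,\Delta)$ whenever $\lambda\le\lambda_0$.
\end{enumerate}
\end{theorem}

Some restriction on $sJ$ and $\lambda$ is unavoidable in (b). The class is empty if $sJ<p$, by invariance of domain, and also if $\lambda$ is too large.

The result is easiest to interpret as a budget. For small $\varepsilon$, let $\ell=\varepsilon^{1/(2\beta)}$ be the spatial resolution that the field requires. Under the conditions of (b), if $\Delta\le c\ell^\gamma$, then
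\begin{equation}\label{eq:product}
 \boxed{\;B^\star(\varepsilon)\asymp
 \underbrace{\ell^{-d}}_{\text{cells}}\times
 \underbrace{\varepsilon^{-1}\bigl(1+\eta^2/\ell^2\bigr)}_{\text{episodes per cell}}\times
 \underbrace{\ell^{-2\gamma}}_{\text{readouts per episode}}.\;}
\end{equation}
If $\Delta\ge C\ell^\gamma$, no budget suffices. For $\beta=\gamma=1$ and $\eta=\Delta=0$, formula~\eqref{eq:product} gives $\varepsilon^{-(d+4)/2}$. This is the budget of \citet{yuan2026}, now attained without knowledge of the sensor or observation of the full state.

Two length scales should be distinguished. Over a time $\ell$, a field error of size $\ell^\beta$ displaces the state by only $\ell^{\beta+1}$. A finite difference must resolve this small displacement. Formula~\eqref{eq:product} tests the apparatus only at the much larger scale $\ell$. Reset errors are harmless up to that scale, and the sensor need only distinguish states that far apart.

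\section{From Recognized Responses to Recovered Laws}\label{sec:recovery}
The upper bound follows from a statement at a fixed resolution, valid for every $\gamma$.

\begin{proposition}[Recovery by response matching]\label{prop:upper}
Let $\gamma\ge1$, $0<\ell\le\ell_0$, and $\Delta\le\ell^\gamma$. There is a nonadaptive design with deterministic cost at most
\begin{equation}\label{eq:uppercost}
 C\ell^{-q-2\gamma}\Bigl(1+\frac{\eta^2}{\ell^2}\Bigr)
 \Bigl(\ell^{-p-2\beta}+\ell^{-\gamma p}\log^4(1/\ell)\Bigr),
\end{equation}
and an estimator such that $\E_w\|\widehat F(z)-F(z)\|^2\le C\ell^{2\beta}$ for all $w\in\W$ and $z\in D$.
\end{proposition}

Fix an input and draw the commands from a Gaussian distribution. A known multiple $W$ of the command is then an unbiased measurement of the initial state, with noise of order $\eta$. We call it the \emph{label}. An episode with \emph{lag} $t$ takes about $\ell^{-2\gamma}$ readouts at each time $t+t_j$. Their averages equal $\Psi(\Phi_tX)$ plus noise of order $\ell^\gamma$.

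A preliminary sample builds a \emph{detector} for each target state $x_0$. This is a set of responses that come mostly from states within $O(\ell)$ of $x_0$. Let $A$ indicate that a fresh response falls in this set. The function $G$ defined by
\[
 \Pr\{A=1\mid X,W\}=G(\Phi_tX)
\]
is unknown and may be discontinuous, but it is the same for every lag. For $\beta=1$, we take equally many episodes with lags $0$ and $\ell$ and project
\begin{equation}\label{eq:simple}
 \frac{\sum_{\text{lag }0}A\,(W-x_0)-\sum_{\text{lag }\ell}A\,(W-x_0)}{\ell\sum_{\text{lag }0}A}
\end{equation}
onto a fixed ball. This is the comparison of launch settings described for the cart.

The detector may be off center by a multiple of $\ell$, which is the entire distance traveled. To see why this does no harm, let $\varphi$ be the density of $X$ and $\mathcal J_t\varphi$ that of $\Phi_tX$. A change of variables gives
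\begin{equation}\label{eq:transport}
 \E\bigl[A\,(W-x_0)\bigr]=\int G(y)\,(\Phi_{-t}y-x_0)\,\mathcal J_t(y)\,\varphi(y)\,dy.
\end{equation}
The lag no longer appears in the argument of $G$. A difference in $t$ therefore acts on the flow and never on the sensor, and $G$ serves only as a local averaging weight. For larger $\beta$, we use several lags and several detectors, and obtain linear equations for the coefficients of a local polynomial. Appendix~\ref{app:upper} proves Proposition~\ref{prop:upper}. The second term of~\eqref{eq:uppercost} pays for the preliminary sample and is negligible when $\gamma<1+2\beta/p$.

\section{What the Apparatus Cannot Reveal}\label{sec:limits}
The estimator spends many readouts on each episode and then averages many episodes. One might hope to reduce both noises with the same measurements, so that their costs add. The next result excludes this.

\begin{proposition}[Limits at a fixed resolution]\label{prop:lower}
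Let $\gamma\ge1$, $sJ\ge p$, and $\lambda\le\lambda_0$, and assume one of the conditions in~\eqref{eq:dims}. For $0<\ell\le\ell_0$, we have $\risk(B)\ge c\ell^{2\beta}$ if either
\[
 B\le c\,\ell^{-(2\beta+d+2\gamma)}\bigl(1+\eta^2/\ell^2\bigr)
 \qquad\text{or}\qquad \Delta\ge C\ell^\gamma.
\]
\end{proposition}

Start with a simple observable world and deform its coordinates by $\ell^{\beta+1}$ inside selected cells of side $\ell$. Transform the law and the sensor together. The law changes by $\ell^\beta$, but the set of possible output trajectories does not change. The deformation is visible only in the relation between the command and the trajectory that follows it.

Now choose the deformation to preserve volume. It then creates no concentration of states that the sensor could detect by counting. When $\eta\ge\ell$, it changes the reset density by a relative amount of order $\ell^{\beta+1}/\eta$, and leaves the probability of each cell unchanged. To notice this change, the learner must locate the state within its cell. An episode with $n$ readouts supplies only $O(n\ell^{2\gamma})$ nats about the relevant coordinates. The information about the deformation is bounded by the product of that quantity and the squared relative change. For the systematic error, a separate construction confines one component of the motion to intervals on which the sensor is constant. Appendix~\ref{app:lower} gives both arguments.

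\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $e_*=2\beta+d+2\gamma$ and
\[
 \ell_*=\max\bigl\{B^{-1/e_*},\ (\eta^2/B)^{1/(e_*+2)},\ \Delta^{1/\gamma}\bigr\}\le1,
\]
so that $r(B,\eta,\Delta)\asymp\ell_*^{2\beta}$. Since $\gamma p<p+2\beta$, the cost~\eqref{eq:uppercost} is at most $C\ell^{-e_*}(1+\eta^2/\ell^2)$. If $\ell$ is a sufficiently large constant multiple of $\ell_*$, this is at most $B$, and $\Delta\le\ell^\gamma$. Proposition~\ref{prop:upper} then proves (a) when $\ell\le\ell_0$. Otherwise $\ell_*$ is bounded below, and the zero estimator suffices. If $\ell$ is a sufficiently small constant multiple of $\ell_*$, one of the two conditions of Proposition~\ref{prop:lower} holds, which proves (b).
\end{proof}

Applying the two propositions at constant multiples of $\varepsilon^{1/(2\beta)}$ gives~\eqref{eq:product} in the same way.

\section{Hidden State, Calibration, and Preparation}\label{sec:cases}
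We return first to the cart, with any number of degrees of freedom. Here observability follows from the form of the equations.

\begin{proposition}[Force laws from uncalibrated positions]\label{prop:mech}
Let $\eta=0$, $L\ge2$, $p=2s$, and $x=(\bq,\bv)$. Consider all laws $F=(\bv,f(x,u))\in\F_\beta$ and all sensors $H(x,u)=g(\bq)$ with
\[
 L^{-1}\|\bq-\bq'\|\le\|g(\bq)-g(\bq')\|\le L\|\bq-\bq'\|.
\]
For $B\ge1$, the minimax risk on this class has order $B^{-2\beta/(2\beta+d+2)}$. The order is the same if $\bq$ and $\bv$ are both observed through the known identity sensor.
\end{proposition}

If the cart's voltage is also quantized with step $\Delta$, Theorem~\ref{thm:main}(a) adds $O(\Delta^2)$ to the squared force error. The usual error bound for second differences, $(t+\Delta/t^2)^2$, gives only $O(\Delta^{2/3})$.

With exact resets, distant states may have identical signatures, because the command already distinguishes them.

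\begin{proposition}[Local observability suffices]\label{prop:local}
Let $\eta=0$ and $0<r_1\le1$. Theorem~\ref{thm:main}(a) remains true, with $C$ depending on $r_1$, if Assumption~\ref{ass:world}(ii) is imposed only on pairs lying in a common closed ball of radius $r_1$ centered in $K$. Only commands within distance $r_1$ of $K$ are needed.
\end{proposition}

If $(x,u)\mapsto\overline\Psi_u(x)$ is $C^1$ and its derivative in $x$ has rank $p$ throughout $D$, compactness gives this local condition with $\gamma=1$ for some $\lambda$ and $r_1$. For autonomous systems, this rank condition is the immersion property that delay-embedding theorems establish for generic scalar sensors \citep{takens1981,sauer1991}. Given lower bounds on $\lambda$ and $r_1$, the proposition converts it into recovery of the physical law at the full-state rate.

Finally, we separate ignorance of the sensor from incompleteness of the observation.

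\begin{proposition}[Known sensors and inexact resets]\label{prop:known}
Let $\gamma=1$, $\Delta=0$, and $B\ge1$.
\begin{enumerate}[label=(\alph*)]
 \item With the known identity sensor, the minimax risk on $\F_\beta$ has order $B^{-2\beta/(2\beta+d+2)}$, uniformly in $\eta\in[0,1]$.
 \item If $s+2\le p\le sJ$ and $\lambda\le\lambda_0$, the lower bound of Theorem~\ref{thm:main}(b) already holds on a subclass of $\W$ whose worlds share one known linear sensor $H(x,u)=\mathsf Cx$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:cases} proves these three propositions. Table~\ref{tab:exponents} summarizes the nondegenerate case. One precise device gives the best exponent, and it may be either device. Part (b) shows that, under inexact resets, two hidden coordinates can be as costly as an entirely unknown sensor.

\begin{table}[ht]
\centering
\caption{Order of $B^\star(\varepsilon)$ for $\gamma=1$, $\Delta=0$, $2\le p\le sJ$, and $\lambda\le\lambda_0$.}
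\label{tab:exponents}
\begin{tabular}{@{}lcc@{}}
\toprule
 & Exact resets & Fixed reset error $\eta>0$\\
\midrule
Known full-state sensor & $\varepsilon^{-(2\beta+d+2)/(2\beta)}$ & $\varepsilon^{-(2\beta+d+2)/(2\beta)}$\\
Unknown observable sensor & $\varepsilon^{-(2\beta+d+2)/(2\beta)}$ & $\varepsilon^{-(2\beta+d+4)/(2\beta)}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Consequences and Scope}\label{sec:scope}
Accurate recovery of a law does not require equally accurate recovery of the state. The estimator locates states only to within $\ell$, and its final equations use a few binary decisions about each response. What matters is that the same decisions are applied before and after the system evolves, and that the commands are known in physical units. For a world model, this identifies a sufficient role for the representation: it must recognize small regions of state space consistently.

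The theorem has several limits. For $\gamma\ge1+2\beta/p$, Propositions~\ref{prop:upper} and~\ref{prop:lower} remain valid but do not match, and we do not know the rate. We claim no matching lower bound outside~\eqref{eq:dims}; in one state dimension, for example, there are no local volume-preserving deformations. When $q\ge1$, the sensors in the general lower bound depend on the input. Sensors known to be independent of the input may allow calibration to be shared, except where Proposition~\ref{prop:known}(b) rules out any gain.

The apparatus also matters. The dynamics are deterministic, the sensor does not drift, and one state can be read repeatedly with independent noise. Inexact resets are Gaussian with known variance, and the design for them uses unbounded commands. Inputs are constant and readout schedules are fixed within an episode, although episodes may be selected adaptively and may last arbitrarily long. The estimator is tuned to the parameters of the class. Process noise, feedback within an episode, and adaptation to unknown smoothness are not treated.

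\appendix
\section{Detectors, Transport, and the Upper Bound}\label{app:upper}
Fix $u$ and omit it from the notation until the last step. Put $\omega=\ell^\gamma\le\ell$, and assume $\Delta\le\omega$. By Gronwall's inequality, $\overline\Psi$ is $C$-Lipschitz, and $\|\Psi-\overline\Psi\|\le\sqrt J\omega$. Assumption~\ref{ass:world}(ii) and the inequality $a\le1+a^\gamma$ for $a\ge0$ give a constant $C_0$ such that
\begin{align}
 \|\Psi(x)-\Psi(x')\|&\le C_0\bigl(\|x-x'\|+\omega\bigr),\label{eq:forward}\\
 \min\{\|x-x'\|,1\}&\le C_0\ell\bigl(1+\|\Psi(x)-\Psi(x')\|/\omega\bigr).\label{eq:inverse}
\end{align}
We use no other property of the sensor.

Draw the commands independently from $N(0,(2-\eta^2)I_p)$ and set $W=2x_{\rm c}/(2-\eta^2)$. Then $\operatorname{Cov}(W,X)=\operatorname{Cov}(X)=2I_p$. Joint Gaussianity gives
\begin{equation}\label{eq:label}
 X\sim N(0,2I_p),\qquad W=X+\nu\zeta',
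\end{equation}
where $\zeta'$ is standard Gaussian and independent of $X$ and the readout noise, and $\nu^2=2\eta^2/(2-\eta^2)\le2\eta^2$. The rest of the proof applies to any label satisfying~\eqref{eq:label} with known $\nu\le\sqrt2$. Let $\varphi$ be the density of $X$, and put
\[
 \Upsilon=1+\nu^2/\ell^2,\qquad \Lambda=\log^2(1/\ell),\qquad n_1=\lceil\omega^{-2}\rceil.
\]
A \emph{measuring episode} with lag $t$ takes $n_1$ readouts at each time $t+t_j$. Its vector of averages is
\[
 Y=\Psi(\Phi_tX)+\xi,\qquad \xi\sim N(0,\sigma^2n_1^{-1}I_{sJ}).
\]

\begin{lemma}[Detectors]\label{lem:detector}
A preliminary sample of cost at most $C\Upsilon\omega^{-p-2}\Lambda^2$ determines sets $\mathcal D(y_*)\subset\R^{sJ}$, for $y_*\in[-1,2]^p$, with the following property. With probability at least $1-C\ell^{2\beta}$, for every such $y_*$ and every $y\in\R^p$,
\begin{equation}\label{eq:detector}
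 c\,\one\{\|y-y_*\|\le\ell\}\le
 \Pr\nolimits_\xi\{\Psi(y)+\xi\in\mathcal D(y_*)\}
 \le C\exp\bigl(-c\min\{\|y-y_*\|,1\}^2/\ell^2\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Put $n_*=\lceil\Upsilon\Lambda\rceil$. Execute $\lceil C_1\omega^{-p}n_*\rceil$ episodes, each with $\lceil\omega^{-2}\Lambda\rceil$ readouts at every $t_j$. This has the stated cost. Denote their states, labels, and averaged responses by $X_i,W_i,Y_i$. Define
\[
 \mathcal N_i=\{i':\|Y_{i'}-Y_i\|\le(2C_0+2)\omega\},\qquad
 \widehat X_i=\frac1{|\mathcal N_i|}\sum_{i'\in\mathcal N_i}W_{i'},
\]
and call $i$ \emph{reliable} if $|\mathcal N_i|\ge n_*$. Partition $[-2,3]^p$ into congruent cubes with diameter in $[\omega/2,\omega]$. Consider the following events:
\begin{enumerate}[label=(E\arabic*),leftmargin=3em]
 \item $\|Y_i-\Psi(X_i)\|\le\omega$ for every $i$;
 \item every cube contains at least $n_*$ of the states $X_i$;
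 \item for every reliable $i$, the mean of $W_{i'}-X_{i'}$ over $\mathcal N_i$ has norm at most $\ell$.
\end{enumerate}
The noise in (E1) has coordinate variance at most $\sigma^2\omega^2/\Lambda$. For large $C_1$, each count in (E2) has mean at least $2n_*$, so it falls below $n_*$ with probability at most $e^{-n_*/4}$. Given all states and responses, each mean in (E3) is centered Gaussian with coordinate variance at most $\nu^2/n_*\le\ell^2/\Lambda$. Thus every individual condition fails with probability at most $Ce^{-c\Lambda}$. Their number is polynomial in $1/\ell$, so all hold with probability at least $1-C\ell^{2\beta}$. Assume that they do.

If $i'\in\mathcal N_i$, then $\|\Psi(X_{i'})-\Psi(X_i)\|\le(2C_0+4)\omega$. For small $\ell$, inequality~\eqref{eq:inverse} gives $\|X_{i'}-X_i\|\le C_0(2C_0+5)\ell$. Hence every reliable $i$ satisfies $\|\widehat X_i-X_i\|\le C_2\ell$, where $C_2=C_0(2C_0+5)+1$. Let $\mathcal D(y_*)$ be the union of the closed balls of radius $\omega$ about those $Y_i$ for which $i$ is reliable and $\|\widehat X_i-y_*\|\le(C_2+2)\ell$.

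Suppose $\|y-y_*\|\le\ell$, and choose $X_i$ in the cube containing $y$. By~\eqref{eq:forward} and (E1), $\mathcal N_i$ contains every episode from that cube, so $i$ is reliable. Also $\|\widehat X_i-y_*\|\le(C_2+2)\ell$ and $\|Y_i-\Psi(y)\|\le(2C_0+1)\omega$. Thus $\mathcal D(y_*)$ contains a ball of radius $\omega$ centered within $C\omega$ of $\Psi(y)$. The coordinate variance of $\xi$ lies in $[\sigma^2\omega^2/2,\sigma^2\omega^2]$, which proves the lower bound.

Conversely, if $\Psi(y)+\xi\in\mathcal D(y_*)$, some $i$ satisfies $\|X_i-y_*\|\le(2C_2+2)\ell$ and $\|\Psi(y)-\Psi(X_i)\|\le2\omega+\|\xi\|$. By~\eqref{eq:inverse},
\[
 \min\{\|y-y_*\|,1\}\le C\ell\bigl(1+\|\xi\|/\omega\bigr).
\]
The Gaussian tail of $\|\xi\|/\omega$ proves the upper bound.
\end{proof}

Fix $x_0\in K$. The flow is bi-Lipschitz, so $\Phi_tX$ has density $\mathcal J_t\varphi$, where, almost everywhere,
\[
 \mathcal J_t(y)=\frac{\varphi(\Phi_{-t}y)}{\varphi(y)}\,\bigl|\det D\Phi_{-t}(y)\bigr|.
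\]
Choose weights $\mathsf w_0,\ldots,\mathsf w_{k+1}$ with $\sum_j\mathsf w_jj^i=\one\{i=1\}$ for $0\le i\le k+1$; they solve a Vandermonde system. Define
\[
 \Gamma(y)=-\frac1\ell\sum_{j=0}^{k+1}\mathsf w_j\,(\Phi_{-j\ell}y-x_0)\,\mathcal J_{j\ell}(y).
\]
The Jacobian has one derivative fewer than the field. The next lemma shows that the small factor $\Phi_{-t}y-x_0$ compensates for this loss.

\begin{lemma}[Transport expansion]\label{lem:transport}
There is a polynomial $P(y)=\sum_{|\alpha|\le k}v_\alpha(y-x_0)^\alpha$, with $v_0=F(x_0)$ and $\|v_\alpha\|\le C_3$, such that
\[
 \|\Gamma(y)-P(y)\|\le C\bigl(\ell+\|y-x_0\|\bigr)^\beta
 \qquad\text{for almost every $y$ with }\|y-x_0\|\le1.
\]
\end{lemma}

\begin{proof}
Work on $0\le t\le1$ and $\|y-x_0\|\le1$, and put $\varrho=t+\|y-x_0\|$. Write $\Phi_{-t}y=y-tf(t,y)$, where $f(t,y)=\int_0^1F(\Phi_{-at}y)\,da$, and write $\mathcal J_t(y)=1-tg(t,y)$. Then
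\[
 (\Phi_{-t}y-x_0)\mathcal J_t(y)=y-x_0-t\,\Xi(t,y),\qquad
 \Xi=f+(\Phi_{-t}y-x_0)\,g.
\]
We claim that $\Xi=\widetilde P(t,y-x_0)+O(\varrho^\beta)$, where $\widetilde P$ is a polynomial of total degree at most $k$ with bounded coefficients and constant term $F(x_0)$.

If $\beta=1$, the map $\Phi_{-t}-\mathrm{id}$ is $Ct$-Lipschitz. Hence $|\mathcal J_t-1|\le Ct$ almost everywhere on the ball, and $g$ is bounded. Since $f=F(x_0)+O(\varrho)$ and $\Phi_{-t}y-x_0=O(\varrho)$, the claim follows.

If $\beta>1$, Gronwall's inequality applied to the variational equations bounds the $C^{k,\beta-k}$ norm of $(t,y)\mapsto\Phi_{-t}y$ on this set, and hence that of $f$. Liouville's formula gives $\mathcal J_t=e^{-tm}$, with
\[
 m(t,y)=\int_0^1\bigl(\operatorname{div}F+\langle F,\nabla\log\varphi\rangle\bigr)(\Phi_{-at}y)\,da.
\]
Thus $m$ and $g=m\int_0^1e^{-atm}\,da$ are bounded in $C^{k-1,\beta-k}$. Expand at $(0,x_0)$, taking $f$ and $\Phi_{-t}y-x_0$ to degree $k$ and $g$ to degree $k-1$. The first two remainders are $O(\varrho^\beta)$. The remainder of $g$ is $O(\varrho^{\beta-1})$ and is multiplied by $\Phi_{-t}y-x_0=O(\varrho)$. Terms of degree above $k$ in the product are $O(\varrho^\beta)$. This proves the claim.

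Since $\sum_j\mathsf w_j=0$, we have $\Gamma(y)=\sum_{j\ge1}j\mathsf w_j\,\Xi(j\ell,y)$. The remaining conditions on the weights give $\sum_jj\mathsf w_j\widetilde P(j\ell,y-x_0)=\widetilde P(0,y-x_0)$. Take this polynomial as $P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
\emph{The estimator.} Besides the preliminary sample, execute $n=\lceil\Upsilon\ell^{-p-2\beta}\rceil$ independent measuring episodes at each lag $j\ell$, $0\le j\le k+1$. Their cost is at most $C\Upsilon\ell^{-p-2\beta}\omega^{-2}$. The same data serve every $x_0\in K$.

Fix points $a_i\in\R^p$, $1\le i\le\binom{p+k}{k}$, such that the square matrix $(a_i^\alpha)_{i,|\alpha|\le k}$ is invertible. Put $y_i=x_0+R\ell a_i$, with a constant $R\ge1$ chosen below. Take $\ell_0$ so small that $\|y_i-x_0\|\le1/2$. For a measuring episode let $A_i=\one\{Y\in\mathcal D(y_i)\}$.

Define the real polynomials $\mathrm{He}_\alpha(x)=\E(x+\sqrt{-1}\,\nu\zeta'')^\alpha$, with $\zeta''$ standard Gaussian. All positive powers of a centered circular complex Gaussian have mean zero, so $\E\,\mathrm{He}_\alpha(x+\nu\zeta')=x^\alpha$. Set
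\[
 \widehat b_i=-\frac1{n\ell}\sum_{j=0}^{k+1}\mathsf w_j\sum_{\text{lag }j\ell}A_i\,(W-x_0),\qquad
 \widehat M_{i\alpha}=\frac1n\sum_{\text{lag }0}A_i\,\mathrm{He}_\alpha(W-x_0).
\]
Let $\widehat v$ be the minimizer of least norm of $\|\widehat b-\widehat Mv'\|$ over arrays $v'=(v'_\alpha)$ with all $\|v'_\alpha\|\le C_3$. Arrays carry the Euclidean norm. The estimate of $F(x_0)$ is $\widehat v_0$.

\emph{Localization.} The estimate and its target are bounded, so we may discard events of probability $O(\ell^{2\beta})$. Condition on a preliminary sample satisfying~\eqref{eq:detector}. For the analysis, multiply each $A_i$ by $\one\{\|\Phi_tX-x_0\|\le1\}$, where $t$ is the lag of its episode. The probability that this changes any indicator is at most $Cne^{-c/\ell^2}=O(\ell^{2\beta})$. Now $\E[A_i\mid X,W]=G_i(\Phi_tX)$, where $G_i$ does not depend on $t$ and
\[
 c\,\one\{\|y-y_i\|\le\ell\}\le G_i(y)\le Ce^{-c\|y-y_i\|^2/\ell^2}\,\one\{\|y-x_0\|\le1\}.
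\]
The density $\varphi$ is bounded above and below on this support. Consequently, with constants independent of $R$,
\begin{equation}\label{eq:moments}
 m_i:=\int G_i\varphi\asymp\ell^p,\qquad
 \int\|y-y_i\|^aG_i\varphi\,dy\le C_a\ell^{p+a}\quad(a\ge0).
\end{equation}

\emph{The population equations.} Let $M=\E\widehat M$ and $b=\E\widehat b$. Expanding about $y_i$ and using~\eqref{eq:moments},
\[
 M_{i\alpha}=\int(y-x_0)^\alpha G_i\varphi\,dy=m_i(R\ell)^{|\alpha|}\bigl(a_i^\alpha+O(1/R)\bigr).
\]
Fix $R$ so large that the matrix in parentheses has a uniformly bounded inverse. The column $\alpha=0$ has scale factor one, so
\begin{equation}\label{eq:coercive}
 \|Mv'\|\ge c\ell^p\|v'_0\|\qquad\text{for every array }v'.
\end{equation}
By~\eqref{eq:label}, $\E[A_i(W-x_0)]=\E[G_i(\Phi_tX)(X-x_0)]$. Substituting $y=\Phi_tX$ gives~\eqref{eq:transport}, and therefore $b_i=\int G_i\Gamma\varphi$. With $v$ from Lemma~\ref{lem:transport}, the bounds~\eqref{eq:moments} yield
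\begin{equation}\label{eq:bias}
 \|b-Mv\|\le C\ell^{p+\beta}.
\end{equation}

\emph{Sampling error.} When $A_i=1$, we have $\|X-\Phi_tX\|\le C\ell$. The density of $\Phi_tX$ is bounded above by $C\varphi$ on the support of $G_i$. Hence~\eqref{eq:label} and~\eqref{eq:moments} give
\[
 \E\bigl[A_i\|W-x_0\|^2\bigr]\le C\ell^p(\ell^2+\nu^2)=C\Upsilon\ell^{p+2},\qquad
 \E\bigl[A_i\,\mathrm{He}_\alpha(W-x_0)^2\bigr]\le C\ell^p.
\]
Independence of the episodes implies
\begin{equation}\label{eq:variance}
 \E\|\widehat b-b\|^2+\E\|\widehat M-M\|^2\le C\Upsilon\ell^p/n\le C\ell^{2p+2\beta}.
\end{equation}
The array $v$ is feasible in the least-squares problem, so $\|\widehat M(\widehat v-v)\|\le2\|\widehat b-\widehat Mv\|$. Since $v$ and $\widehat v$ are bounded,
\[
 \|M(\widehat v-v)\|\le C\bigl(\|\widehat b-b\|+\|\widehat M-M\|+\|b-Mv\|\bigr).
\]
Combining this with~\eqref{eq:coercive}--\eqref{eq:variance} gives $\E\|\widehat v_0-F(x_0)\|^2\le C\ell^{2\beta}$.

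\emph{Interpolation.} Partition $D$ into cubes of side $1/\lceil1/\ell\rceil$, and place a rescaled copy of a fixed tensor grid of $(k+1)^d$ nodes in each. Estimate $F$ at the nodes and interpolate with degree $k$ in each coordinate. The interpolation weights are bounded and reproduce the Taylor polynomial of $F$, so the mean squared error is at most $C\ell^{2\beta}$ everywhere. The nodes involve $O(\ell^{-q})$ distinct inputs. Repeating the design for each gives the cost~\eqref{eq:uppercost}.
\end{proof}

\section{Conjugated Worlds and the Lower Bound}\label{app:lower}
Let $Q_j=z_j+[0,\ell]^d$, $1\le j\le N$, be the cubes contained in $[1/2,1]^d$ with corners $z_j=(x_j,u_j)\in2\ell\mathbb Z^d$. For small $\ell$, $N\asymp\ell^{-d}$. Write $Q_j^u=\{x:(x,u)\in Q_j\}$.

Let $F_0(x)=\mathsf Ax+v$ be a fixed affine field with no zero in $[1/2,1]^p$ and with $2F_0\in\F_\beta$. Put $h=\kappa\ell^\beta$, where $0<\kappa\le1$. Let $V_j:\R^d\to\R^p$ be smooth maps supported in one compact subset of $(0,1)^d$, with each derivative, including the maps themselves, bounded uniformly in $j,\ell,\kappa$. Assume that, for small $\ell$,
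\begin{equation}\label{eq:nondegenerate}
 \int\|D_xV_j(y)F_0(x_j)\|^2\,dy\ge c,
\end{equation}
where $D_x$ differentiates in the first $p$ arguments. For $\theta\in\{0,1\}^N$, define
\[
 S_\theta^u(x)=x+h\ell\sum_j\theta_jV_j\Bigl(\frac{(x,u)-z_j}{\ell}\Bigr).
\]
For small $\kappa$, we have $\|DS_\theta^u-I\|\le1/2$, and the displacement is smaller than the gaps between cubes. Thus $S_\theta^u$ is a diffeomorphism that preserves each $Q_j^u$ and fixes all other points. Define
\[
 F_\theta(\cdot,u)=(DS_\theta^u\,F_0)\circ(S_\theta^u)^{-1}.
\]
Its flow is $S_\theta^u\circ\Phi^0_t\circ(S_\theta^u)^{-1}$, where $\Phi^0$ is the flow of $F_0$. Let $\theta^{(j)}$ denote $\theta$ with bit $j$ changed.

\begin{lemma}[Testing reduction]\label{lem:testing}
For a sufficiently small fixed $\kappa$ and all $\ell\le\ell_0$, every $F_\theta$ belongs to $\F_\beta$. Attach any sensors $H_\theta$ to these laws. Suppose that, for every $\theta$ and every episode with $n$ readouts, the distributions $P_\theta$ of its readings satisfy
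\begin{equation}\label{eq:info}
 \sum_j\KL(P_\theta\|P_{\theta^{(j)}})\le n\mathcal I.
\end{equation}
If $B\mathcal I\le N$, every procedure with budget $B$ has risk at least $c\ell^{2\beta}$ in one of these worlds.
\end{lemma}

\begin{proof}
Let $z=(x,u)\in Q_j$ and $\theta_j=1$. Put $x'=(S_\theta^u)^{-1}x$, $y=(z-z_j)/\ell$, and $y'=((x',u)-z_j)/\ell$. Since $F_0$ is affine,
\begin{equation}\label{eq:perturbation}
 F_\theta(z)-F_0(x)=h\bigl[D_xV_j(y')F_0(x')-\ell\,\mathsf AV_j(y')\bigr].
\end{equation}
The relation $y=y'+h(V_j(y'),0)$ makes $y'$ a smooth function of $y$, with bounded derivatives and $y'-y=O(h)$. The difference~\eqref{eq:perturbation} vanishes near the boundary of $Q_j$. Hence, on all of $\R^d$,
\[
 \|\partial^\alpha(F_\theta-F_0)\|\le C\kappa\ell^{\beta-|\alpha|}\qquad(|\alpha|\le k+1).
\]
Over a distance $a$, the derivatives of order $k$ of this difference change by at most $C\kappa\ell^{\beta-k}\min\{1,a/\ell\}\le C\kappa a^{\beta-k}$. Thus $F_\theta\in\F_\beta$ for small $\kappa$.

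Since $h\le\ell$, the bracket in~\eqref{eq:perturbation} equals $D_xV_j(y)F_0(x_j)+O(\ell)$. The restriction of $F_\theta$ to $Q_j$ depends only on $\theta_j$. By~\eqref{eq:nondegenerate}, its two possible values have squared $L^2(Q_j)$ distance at least $ch^2\ell^d$.

Let $\mathbb P_\theta$ be the transcript law of a policy. At a common history, the next episode is selected by the same rule in every world, and there are at most $B$ readouts in total. The chain rule and~\eqref{eq:info} give $\sum_j\KL(\mathbb P_\theta\|\mathbb P_{\theta^{(j)}})\le B\mathcal I\le N$. By Pinsker's inequality and Cauchy--Schwarz, $\sum_j\TV(\mathbb P_\theta,\mathbb P_{\theta^{(j)}})\le N/\sqrt2$. Integrating the triangle inequality against the minimum of two transcript densities gives
\[
 \E_\theta\!\int_{Q_j}\!\|\widehat F-F_\theta\|^2+\E_{\theta^{(j)}}\!\int_{Q_j}\!\|\widehat F-F_{\theta^{(j)}}\|^2
 \ge ch^2\ell^d\bigl(1-\TV(\mathbb P_\theta,\mathbb P_{\theta^{(j)}})\bigr).
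\]
Sum over $j$ and average over $\theta$. The average risk is at least $cNh^2\ell^d\ge c\ell^{2\beta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{An observable base world.} Let $\mathsf A=-a_0\operatorname{diag}(\mu_1,\ldots,\mu_p)$, where $\mu_1=0$, $\mu_2=\one\{s=1\}$, and $\mu_i=i$ for $i\ge3$. Let $\mathsf C$ be the $s\times p$ matrix with entries $\mathsf C_{mi}=a_0\one\{i\equiv m\bmod s\}$. Put
\[
 F_0(x)=\mathsf Ax+a_0\one\{\gamma=1\}\,e_1.
\]
Choose $a_0>0$ so small that $2F_0\in\F_\beta$ and $2\|\mathsf C\|\le L$. On $[1/2,1]^p$, the first component of $F_0$ is nonzero if $\gamma=1$, and the third is nonzero if $\gamma>1$. Also $\|e^{t\mathsf A}\|\le1$ for $t\ge0$.

The stacked matrix $\mathcal O=(\mathsf Ce^{t_j\mathsf A})_{j\le J}$ is injective. Indeed, each channel reads at most $\lceil p/s\rceil\le J$ coordinates, and their values $\mu_i$ are distinct. By Rolle's theorem, a nontrivial combination of at most $J$ distinct real exponentials has at most $J-1$ zeros.

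Call the intervals $[2i\ell,(2i+1)\ell]$, $i\in\mathbb Z$, \emph{plateaus}. Let $\varsigma:\R\to\R$ be continuous and piecewise affine, with $\varsigma(0)=0$, slope $\ell^{\gamma-1}$ on the plateaus, and slope one elsewhere. Over an interval of length $a$, its increment is at least $\ell^{\gamma-1}a\ge2^{1-\gamma}a^\gamma$ if $a\le2\ell$, and at least $a/4$ otherwise. If $\gamma>1$, let $\Sigma:\R^p\to\R^p$ apply $\varsigma$ to the first two coordinates. If $\gamma=1$, let $\Sigma$ be the identity. In both cases $\Sigma$ is $1$-Lipschitz and
\begin{equation}\label{eq:stair}
 \|\Sigma(x)-\Sigma(x')\|\ge c\min\{\|x-x'\|,1\}^\gamma,
\end{equation}
with $c$ depending only on $p$ and $\gamma$. Moreover $\Sigma$ commutes with $\Phi^0_t$: when $\gamma>1$, condition~\eqref{eq:dims} gives $s\ge2$, so the first two coordinates do not move.

\emph{The alternatives.} Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. If $p=1$, take $V_j=V=\psi e_1$ and $E=\R$. If $p\ge2$, let $E$ be a plane in $\R^p$ with orthonormal basis $e,e'$. We require $E=\operatorname{span}(e_1,e_2)$ when $\gamma>1$; any plane is allowed when $\gamma=1$. The field
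\[
 V=(\partial_{e'}\psi)\,e-(\partial_e\psi)\,e'
\]
has zero divergence in $x$. Let $T_t$ be its flow on $\R^d$, with the input coordinates held fixed, and put $V_j=\int_0^1V\circ T_{ah}\,da$. In the rescaled coordinates of an active cube, $S_\theta^u$ is then the state component of $T_h$. It therefore preserves volume and moves points parallel to $E$.

In both cases $V_j=V+O(h)$ in $C^1$. A nonzero compactly supported map is not constant along any direction, so the quadratic form $f\mapsto\int\|D_xV\,f\|^2$ is positive definite. This proves~\eqref{eq:nondegenerate}.

Set $H_\theta(x,u)=\mathsf C\Sigma((S_\theta^u)^{-1}x)$. This sensor is $L$-Lipschitz in $x$, and its delay map is $\mathcal O\Sigma\circ(S_\theta^u)^{-1}$ plus a constant. By~\eqref{eq:stair}, the worlds $(F_\theta,H_\theta)$ belong to $\W$ when $\lambda\le\lambda_0$, for some $\lambda_0>0$ independent of $\ell$ and $\kappa$.

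Fix an episode with command $x_{\rm c}$, input $u$, and $n$ readouts. Let $Y$ now denote all its readings, and put $Z=(S_\theta^u)^{-1}X$. The mean reading at time $\tau$ is $\mathsf C\Phi^0_\tau\Sigma(Z)$. Thus the conditional law $P_{Y|Z}$ does not depend on $\theta$. If $x,x'\in Q_j^u$ and $x-x'\in E$, then $\|\Sigma(x)-\Sigma(x')\|=\ell^{\gamma-1}\|x-x'\|$. Consequently, for arbitrary readout times,
\begin{equation}\label{eq:channel}
 \KL(P_{Y|Z=x}\|P_{Y|Z=x'})\le Cn\,\ell^{2\gamma-2}\|x-x'\|^2.
\end{equation}

\emph{Readout noise.} Reveal $X$, whose law does not depend on $\theta$. Changing bit $j$ changes $Z$ only if $X\in Q_j^u$, and then by a vector in $E$ of length at most $Ch\ell$. The cubes are disjoint, so~\eqref{eq:channel} proves~\eqref{eq:info} with $\mathcal I=Ch^2\ell^{2\gamma}$.

\emph{Readout noise and reset error together.} Suppose $\eta\ge\ell$, so that $p\ge2$ by~\eqref{eq:dims}. This time reveal only the following variable $\mathsf S$. If $X\in Q_j^u$ for some $j$, it consists of $j$ and the projection of $X$ onto $E^\perp$. Otherwise it is $X$. It is the same function of $Z$ as of $X$, and its law does not depend on $\theta$.

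By volume preservation, the density of $Z$ is
\[
 f_\theta(x)=(2\pi\eta^2)^{-p/2}\exp\bigl(-\|S_\theta^ux-x_{\rm c}\|^2/(2\eta^2)\bigr).
\]
Fix $j$, and put $\delta=f_\theta/f_{\theta^{(j)}}-1$ and $\overline\delta_j=\sup|\delta|$. The function $\delta$ vanishes outside $Q_j^u$. Let $\E'$ denote expectation under $\theta^{(j)}$. The likelihood ratio of $(\mathsf S,Y)$ is $1+\E'[\delta(Z)\mid\mathsf S,Y]$. The likelihood ratio of $\mathsf S$ is one, so $\E'[\delta(Z)\mid\mathsf S]=0$. Pinsker's inequality for the two conditional laws of $Z$ now gives
\[
 \bigl(\E'[\delta(Z)\mid\mathsf S,Y]\bigr)^2
 \le2\overline\delta_j^{\,2}\,\one\{X\in Q_j^u\}\,
 \KL(P'_{Z|\mathsf S,Y}\|P'_{Z|\mathsf S}).
\]
Given $\mathsf S$, the mean of the last divergence is the mutual information between $Z$ and $Y$. By convexity, it is at most the largest divergence between two of the possible laws $P_{Y|Z=x}$. On $\{X\in Q_j^u\}$, the possible values of $Z$ differ by vectors in $E$ of length at most $\sqrt p\,\ell$. Hence~\eqref{eq:channel} bounds this information by $Cn\ell^{2\gamma}$. Using data processing and $\KL\le\chi^2$, we obtain
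\begin{equation}\label{eq:contraction}
 \KL(P_\theta\|P_{\theta^{(j)}})\le Cn\ell^{2\gamma}\,\overline\delta_j^{\,2}\,\Pr\{X\in Q_j^u\}.
\end{equation}

On the event $X=x_{\rm c}+\eta\zeta\in Q_j^u$, every point of $Q_j^u$ lies within $\eta(\|\zeta\|+\sqrt p)$ of $x_{\rm c}$. The maps $S^u_\theta$ and $S^u_{\theta^{(j)}}$ preserve this set and differ by at most $Ch\ell$. Therefore, on this event,
\[
 \sup\bigl|\log(f_\theta/f_{\theta^{(j)}})\bigr|\le C\frac{h\ell}{\eta}\bigl(1+\|\zeta\|\bigr),
 \qquad\text{and so}\qquad
 \overline\delta_j\le C\frac{h\ell}{\eta}\,e^{C\|\zeta\|},
\]
because $h\ell/\eta\le1$. The events are disjoint in $j$, and $\E e^{2C\|\zeta\|}<\infty$. Summing~\eqref{eq:contraction} proves~\eqref{eq:info} with $\mathcal I=Ch^2\ell^{2\gamma+2}/\eta^2$.

Together, the two bounds allow $\mathcal I=C\ell^{2\beta+2\gamma}(1+\eta^2/\ell^2)^{-1}$. Since $N\asymp\ell^{-d}$, Lemma~\ref{lem:testing} proves the proposition under its first condition.

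\emph{Systematic error.} Let $\psi_1$ be a nonzero smooth function of period two that vanishes on $[1,2]$. Consider
\[
 F^-(x)=\mathsf Ax,\qquad F^+(x)=\mathsf Ax+\kappa\ell^\beta\psi_1\bigl(\langle x,e_1\rangle/\ell\bigr)\,e_1.
\]
For small $\kappa$ both belong to $\F_\beta$, by the derivative bounds used in Lemma~\ref{lem:testing}. For small $\ell$, $\rho(F^+,F^-)\ge c\ell^\beta$. Let $\Pi$ replace the first coordinate by the left endpoint of its plateau, if it lies on one, and leave everything else unchanged. Put $\overline H=\mathsf C\Sigma$ and $H=\overline H\circ\Pi$. Then $\|H-\overline H\|\le\|\mathsf C\|\ell^\gamma\le\Delta$ under the second condition of the proposition.

Under $F^+$, the first coordinate follows a scalar flow $\chi_t$ that preserves each plateau and fixes all other points. For $t\le t_J$, the map $\chi_t-\mathrm{id}$ is $C\kappa$-Lipschitz. The same holds for $\varsigma\circ\chi_t\circ\varsigma^{-1}-\mathrm{id}$, since $\varsigma$ is affine on each plateau. The delay map of $(F^-,\overline H)$ is $\mathcal O\circ\Sigma$, and that of $(F^+,\overline H)$ is therefore $(\mathcal O+\mathcal R)\circ\Sigma$, with $\mathcal R$ a $C\kappa$-Lipschitz map. For small $\kappa$, injectivity of $\mathcal O$ and~\eqref{eq:stair} put both worlds $(F^\pm,H)$ in $\W$, after decreasing $\lambda_0$ if necessary.

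The two flows agree after application of $\Pi$, for every initial state and every time. The two worlds thus have the same transcript law under every policy. By the triangle inequality, one of their risks is at least $\rho(F^+,F^-)^2/4\ge c\ell^{2\beta}$, whatever the budget.
\end{proof}

\section{Proofs for the Special Apparatus}\label{app:cases}
We first record a lower bound for a fixed Lipschitz sensor $H$ that does not depend on $u$. Use the laws $F_\theta$ of Lemma~\ref{lem:testing}, with $\sup_{t\ge0}\|e^{t\mathsf A}\|<\infty$, and reveal $X$. A mean reading is $H(S_\theta^u\Phi^0_\tau Z)$, where $Z=(S_\theta^u)^{-1}X$. Changing bit $j$ affects it only if $X\in Q_j^u$ or $\Phi^0_\tau Z\in Q_j^u$, and then by at most $Ch\ell$. At most two bits affect each reading, as in the argument of \citet{yuan2026}. Thus~\eqref{eq:info} holds with $\mathcal I=Ch^2\ell^2$. Taking $\ell=cB^{-1/(2\beta+d+2)}$ shows that the minimax risk on this family is at least
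\begin{equation}\label{eq:fixedsensor}
 cB^{-2\beta/(2\beta+d+2)}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:mech}]
Let $\boldsymbol d(t)$ be the difference between the positions of trajectories started at $x$ and $x'$ under the same input. For $0\le t\le1$, Gronwall's inequality gives $\|\ddot{\boldsymbol d}(t)\|\le C\|x-x'\|$. Taylor's formula and $\|x-x'\|\le\|\boldsymbol d(0)\|+\|\dot{\boldsymbol d}(0)\|$ yield
\[
 t\|x-x'\|\le\|\boldsymbol d(t)\|+2\|\boldsymbol d(0)\|+Ct^2\|x-x'\|.
\]
Take $t_1=0$ and $t_2=\min\{1,1/(2C)\}$. The lower Lipschitz bound on $g$ then gives Assumption~\ref{ass:world}(ii), with $\gamma=1$ and a uniform $\lambda$. The identity sensor also satisfies the assumption. Theorem~\ref{thm:main}(a) proves both upper bounds.

For the lower bounds, take $F_0(\bq,\bv)=(\bv,-\bq)$, whose flow is isometric. With $e_1\in\R^s$, $y=(y_x,y_u)$, and $\psi$ as before, put
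\[
 V_j(y)=\bigl(\ell\psi(y)e_1,\ \langle F_0(x_j+\ell y_x),\nabla_x\psi(y)\rangle e_1\bigr).
\]
Then $S_\theta^u(x)=(\bq+\vartheta e_1,\ \bv+\langle F_0,\nabla_x\vartheta\rangle e_1)$, where $\vartheta(z)=h\ell^2\sum_j\theta_j\psi((z-z_j)/\ell)$. Along a trajectory of $F_0$, the time derivative of the first block is the second block. Hence every $F_\theta$ has the form $(\bv,f_\theta)$. With $f_j=F_0(x_j)$,
\[
 D_xV_j(y)f_j=\bigl(0,\ \partial_{f_j}^2\psi(y)\,e_1\bigr)+O(\ell).
\]
The integral $\int(\partial_f^2\psi)^2$ is continuous in $f$ and positive for $f\ne0$, because $\psi$ is nonzero and compactly supported. The vectors $f_j$ lie in a compact set that excludes zero, so~\eqref{eq:nondegenerate} holds. Apply~\eqref{eq:fixedsensor} with $H(x)=\bq$ and with $H(x)=x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Now $W=X$ is known. For the target $x_0$, discard preliminary episodes with $\|X-x_0\|>r_1/2$, and set $A_i=0$ for measuring episodes with that property. Episodes excluded for every $x_0\in K$ need not be executed. For small $\ell$, the proof of Lemma~\ref{lem:detector} gives~\eqref{eq:detector} at $y_*=y_i$ for all $\|y-x_0\|\le r_1$, since it then applies~\eqref{eq:inverse} only within that ball.

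Near $x_0$, a state moves by $O(\ell)$ during a lag. Except with probability $Ce^{-c/\ell^2}$, the modified indicator therefore equals
\[
 \one\{Y\in\mathcal D(y_i)\}\,\one\{\|\Phi_tX-x_0\|\le r_1/4\}.
\]
This is the localization step in the proof of Proposition~\ref{prop:upper}, with radius $r_1/4$ in place of one. The remainder of that proof is unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
For (a), take $J=1$ and $t_1=0$, so that~\eqref{eq:forward} and~\eqref{eq:inverse} hold with $\omega=\ell$. Keep the Gaussian commands. Add $\lceil\ell^{-2}\rceil$ further readouts at time zero to each episode and use their average as its label. This multiplies the cost by at most a constant and gives~\eqref{eq:label} with $\nu\le\sigma\ell$. Hence $\Upsilon\le1+\sigma^2$, whatever the value of $\eta$. Appendix~\ref{app:upper} then gives risk $C\ell^{2\beta}$ at cost $C\ell^{-(2\beta+d+2)}$. The lower bound is~\eqref{eq:fixedsensor}, with a small nonzero constant field $F_0$ and $V_j=\psi e_1$.

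For (b), the kernel of the matrix $\mathsf C$ in Appendix~\ref{app:lower} has dimension at least two. Choose the plane $E$ inside it. Since $S_\theta^u$ moves points parallel to $E$, we have $H_\theta(x,u)=\mathsf C(S_\theta^u)^{-1}x=\mathsf Cx$ for every $\theta$ and $u$. The lower bound for $\Delta=0$ uses only these worlds.
\end{proof}

\end{document}
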